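# The Power of k Oblivious Choices in Integral Routing for Minimizing Power Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

In minimum power-cost routing, each traffic request in an undirected network with $m$ edges must be given one path so as to minimize $\sum_e l_e^\alpha$, where $l_e$ is the load of edge $e$ and $\alpha>1$ is a known constant. Shi, Zhang, Wu and Liu showed that randomized oblivious algorithms lose a factor of $\Omega(m^{\frac{\alpha-1}{\alpha+1}})$ in the worst case. We study schemes in which each request obliviously draws $k$ candidate paths and then uses one of them. The case $k=1$ is oblivious routing.

For every network and every $k$, we compute in randomized polynomial time a scheme with online greedy selection that is within a polylogarithmic factor of the best $k$-candidate scheme for that network, even if the latter selects offline. For $k\ge2$, its competitive ratio against the unrestricted integral optimum is $\tilde O(m^{\frac{\alpha-1}{\alpha k+2}})$. We prove that this exponent is optimal for $2\le k\le 8$ and every $\alpha$, and up to $k=14$ when $\alpha=2$. For larger $k$, its denominator can be raised by at most $O(\log k)$. Consequently, $\Theta(\log m/\log\log m)$ candidates are necessary and sufficient for a polylogarithmic competitive ratio on all networks.

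The proofs rest on a characterization of the best ratio of a network by moduli of families of short paths. It also yields fully oblivious integral routing with a polylogarithmic ratio on BCube and DCell.

*Keywords:* Oblivious Routing, Semi-oblivious Routing, Integral Routing, Competitive Ratio, Energy Efficiency

## 1. Introduction

An instance of the minimum power-cost routing (MPR) problem consists of a connected simple undirected network $G(V,E)$, with $n$ nodes and $m$ edges, and a finite collection $\mathcal R$ of requests. Request $i$ has a pair $p_i$ of distinct endpoints and a demand $d_i>0$. It must be routed *integrally*, that is, on one path. A routing with load vector $l$ costs $\|l\|_\alpha^\alpha=\sum_e l_e^\alpha$, where $\alpha>1$ is a fixed, known constant. We write $\mathrm{OPT}$ for the least cost of an integral routing. The objective models the energy used by devices that scale their speed to their traffic [3].

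Shi, Zhang, Wu and Liu [23] studied *oblivious* algorithms for MPR, in which a request draws its path from a precomputed distribution. Their motivation was that a fast router has no time to compute a path from the current state of the whole network. They proved a lower bound of $\Omega(m^{\frac{\alpha-1}{\alpha+1}})$ on the competitive ratio, and matched it up to logarithmic factors in $n$ and the maximum demand. They also obtained much better ratios on networks with good expansion.

This leaves two basic questions. What is the best ratio on a given network, and can an efficient algorithm attain it? And how much must a router adapt to the traffic in order to escape the polynomial lower bound?

We treat both questions in one model. A *$k$-choice template* specifies, for each node pair, a distribution over lists of at most $k$ paths joining that pair. After $\mathcal R$ is fixed, each request independently draws a list, and one path is selected from each list. We consider two ways of selecting.

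- *Offline selection* sees all requests and lists and makes the cheapest choice.
- *Greedy selection* sees the requests one at a time, in any order. It permanently assigns to each the listed path that increases the cost least. It reads only the loads on those $k$ paths.

The competitive ratio is the supremum over $\mathcal R$ of the expected cost divided by $\mathrm{OPT}$. Let $\rho_k(G)$ be the infimum of this ratio over all $k$-choice templates for $G$, with offline selection. Thus $\rho_1(G)$ is the best ratio of a randomized oblivious integral algorithm on $G$.

### 1.1. Our Results

All hidden constants depend only on $\alpha$. The symbols $\tilde O$ and $\tilde\Theta$ also hide factors $\log^{O(1)}m$, which are independent of $k$ and of the demands. We have not optimized these factors.

Our algorithm, List-Routing, is nearly the best $k$-choice scheme on each individual network.

**Theorem 1.** *Given $G$ and $k\ge1$, List-Routing computes, in randomized polynomial time and with high probability, a $k$-choice template whose competitive ratio under greedy selection is $\tilde O(\rho_k(G))$. It also computes $\rho_k(G)$ to within a polylogarithmic factor.*

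For $k=1$, this answers the first question up to polylogarithmic factors. The second question is addressed by the next two theorems.

**Theorem 2.** *For every network and every $k\ge2$, List-Routing has competitive ratio $\tilde O\big(m^{\frac{\alpha-1}{\alpha k+2}}\big)$.*

To state the lower bound, put $K_0=1$ and, for $r\ge1$,

$$K_r'=K_{r-1}+\lfloor\alpha K_{r-1}\rfloor+r,\qquad K_r=K_r'+\lfloor\alpha K_r'\rfloor+r+1 .$$

Let $r(k)$ be the least $r$ with $k\le K_r$. Since $K_r\ge(\alpha+1)^{2r}$, we have $r(k)\le\lceil\frac12\log_{\alpha+1}k\rceil$.

**Theorem 3.** *For all $k\ge1$ and $m$, some network with $m$ edges satisfies*

$$\rho_k(G)=\Omega\Big(k^{-3\alpha}\,m^{\frac{\alpha-1}{\alpha k+r(k)+1}}\Big).$$

*This holds even if all demands equal 1.*

**Corollary 4.** *For $2\le k\le K_1$, the worst-case ratio with $k$ candidates is $\tilde\Theta\big(m^{\frac{\alpha-1}{\alpha k+2}}\big)$; here $K_1\ge8$ for every $\alpha>1$. The number of candidates needed for a polylogarithmic ratio on all networks is $\Theta(\log m/\log\log m)$.*

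| $\alpha$ | $k=1$ [23] | $k=2$ | $k=3$ | $k=4$ | $k=8$ | $K_1$ |
|---|---|---|---|---|---|---|
| 2 | 1/3 | 1/6 | 1/8 | 1/10 | 1/18 | 14 |
| 3 | 1/2 | 1/4 | 2/11 | 1/7 | 1/13 | 22 |

Table 1: The optimal exponent of $m$, and the value $K_1$ up to which we determine it exactly.

So a second candidate takes the square root of the oblivious ratio, but a third does not give the cube root. For large $k$ the exponent is asymptotic to $(1-1/\alpha)/k$. We do not determine it exactly for $k>K_1$.

### 1.2. Related Works

Offline MPR was studied by Andrews et al. [3] and has a constant-factor approximation [19]. The online greedy algorithm that may use every path is also constant-competitive [4, 7, 14, 18]. For each request, it needs a shortest-path computation on the current loads of the whole network.

For fractional oblivious routing, the ratio $O(\log n)$ is attainable for congestion [21] and for each $L_p$-norm [6, 8]. Azar et al. [5] compute the best oblivious routing of a given network for congestion, and Objois and Vladu [20] treat linear fractional routings under monotone norms. These results do not control the extra cost of integrality, which grows with path length. Our linear program uses a separation oracle in the style of [5].

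Ghaffari, Haeupler and Zuzic [10] constructed hop-constrained oblivious routings for congestion, and Filtser and Zuzic [9] improved the logarithmic factors. We use [10] as a black box.

The closest model to ours is semi-oblivious routing [16], where each pair has a fixed set of paths. Zuzic, Haeupler and Roeyskoe [24] showed that, on $\{0,1\}$-demands, $k$ fixed paths give congestion ratio $n^{\Theta(1/k)}$ for small $k$, and that $\Theta(\log n/\log\log n)$ paths give a polylogarithmic ratio. For completion time they sample paths at several hop bounds, as we do. Their lower bound comes from fixing the paths before the demand is chosen: for congestion, one fresh sample per request already gives a logarithmic ratio. For power cost the obstacle survives fresh sampling, because a request does not know how long its path should be.

### 1.3. Organization

Section 2 introduces our tools and a network parameter $\Lambda_k(G)$. Section 3 bounds $\rho_k(G)$ from below in terms of this parameter and proves Theorem 3. Section 4 describes List-Routing, and Section 5 analyzes it and proves Theorem 1. Section 6 proves Theorem 2. Section 7 treats well-connected networks, and Section 8 concludes.

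## 2. Analytic and Probabilistic Tools

Put $\beta=\alpha-1$ and $q=\alpha/\beta=1+1/\beta$. Paths are simple, $|P|$ is the number of edges of $P$, and an *$h$-path* is one with $|P|\le h$. Let $X_h$ be the set of pairs of distinct nodes at distance at most $h$. A *traffic vector* $x$ gives each pair a non-negative amount. We write $x(Y)$ for its sum over a set $Y$ and $|x|$ for its total.

An *$h$-flow* is a non-negative weighting of $h$-paths, and its *value* is its total weight. If its load is $l$, the *price* of a path $P$ is $\sum_{e\in P}l_e^\beta$. The cost $\|l\|_\alpha^\alpha$ equals the sum over all paths of weight times price.

**Definition 1** (Modulus and density). *A function $\omega:E\to\mathbb R_{\ge0}$ is $h$-admissible for a set $Y$ of pairs if $\omega(P)=\sum_{e\in P}\omega_e\ge1$ for every $h$-path $P$ joining a pair of $Y$. The modulus $M_h(Y)$ is the minimum of $\|\omega\|_q^q$ over such $\omega$. The density of a traffic vector $x$ on $X_h$ is*

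$$\sigma_h(x)=\max_{\emptyset\ne Y\subseteq X_h}\ x(Y)/M_h(Y).$$

The modulus is monotone in $h$ and in $Y$, so the maximum may be restricted to subsets of the support of $x$. Taking pointwise maxima of admissible functions shows that $M_h$ is subadditive in $Y$. The duality in the next lemma is classical [2].

**Lemma 5.**

1. *An $h$-flow of value $v$ between pairs of $Y$ satisfies $v^\alpha\le M_h(Y)^\beta\|l\|_\alpha^\alpha$.*
2. *If $Y\cap X_h\neq\emptyset$, some such flow of value 1 attains equality, and $M_h(Y)\ge h^{-1/\beta}$.*
3. *If $x$ is routed by an $h$-flow whose paths have price at most $\theta$, then $\sigma_h(x)\le\theta^{1/\beta}$.*
4. *We have $|x|\le m\,\sigma_h(x)$ and $M_\infty(Y)\le M_h(Y)+m/h^q$.*

*Proof.* (1) For admissible $\omega$, Hölder's inequality gives $v\le\langle\omega,l\rangle\le\|\omega\|_q\|l\|_\alpha$.

(2) Take a flow of value 1 with minimum cost $\mathcal C$. By first-order optimality, every $h$-path for $Y$ has price at least $\mathcal C$. Thus $l^\beta/\mathcal C$ is admissible, and $M_h(Y)\le\mathcal C^{1-q}=\mathcal C^{-1/\beta}$. For the lower bound, $\omega(P)\ge1$ on an $h$-path implies $\|\omega\|_q^q\ge h^{1-q}$.

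(3) The part of the flow serving $Y$ costs at most $\theta\,x(Y)$. Apply (1).

(4) The constant function 1 is always admissible, so every modulus is at most $m$. If $\omega$ is $h$-admissible, then $\max\{\omega,1/h\}$ is admissible for all paths. □

Rosenthal's inequality [22] states that independent non-negative random variables satisfy $\mathbb E(\sum Z_i)^\alpha=O\big((\sum\mathbb EZ_i)^\alpha+\sum\mathbb EZ_i^\alpha\big)$. Summing it over the edges gives the following.

**Lemma 6.** *If requests with demands $d_i$ use independent random paths $P_i$, then*

$$\mathbb E\|l\|_\alpha^\alpha=O\Big(\|\mathbb El\|_\alpha^\alpha+\sum_i d_i^\alpha\,\mathbb E|P_i|\Big).$$

Let $H$ be the least power of two with $H\ge n$. The numbers $1,2,4,\dots,H$ are called *scales*, and $L=O(\log n)$ is their number. Note that $M_h=M_\infty$ for $h\ge H$. To *round* a number is to replace it by the least scale above or equal to it, or by $H$ if there is none. Put $\delta_0=(L+1)^{-2}$.

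**Lemma 7.** *Let $\varphi$ be a random function from a set of size at most $L$ to a set of size at most $L+1$. Some outcome $\phi$ satisfies $\Pr[\varphi(h)=\phi(h)]\ge\delta_0$ for every $h$.*

*Proof.* The events $\varphi(h)=u$ of probability below $\delta_0$ have total probability at most $L(L+1)\delta_0<1$. Take an outcome in which none of them occurs. □

**Definition 2** (Rule and plan). *A $(k,\rho)$-rule for a pair $p$ is a function $\phi_p$ from the scales $h\ge\mathrm{dist}(p)$ to the scales that takes at most $k$ values and satisfies $\mathrm{dist}(p)\le\phi_p(h)\le\rho h$. Given a rule for each pair, let $X_{h,u}=\{p\in X_h:\phi_p(h)=u\}$. The rules form a $(k,\rho)$-plan if*

$$M_h(Y)\le\rho^{1/\beta}M_u(Y)\qquad\text{for all scales }h,u\text{ and all }Y\subseteq X_{h,u}.\tag{1}$$

*Let $\Lambda_k(G)$ be the least $\rho\ge1$ for which a $(k,\rho)$-plan exists.*

Informally, if the optimum uses about $h$ edges for $p$, we use about $\phi_p(h)$ edges. A rule prevents this from being too long, and (1) prevents it from being too crowded. The constant rules $\phi_p\equiv H$ show that $\Lambda_k(G)\le H$. We will prove that $\rho_k(G)=\tilde\Theta(\Lambda_k(G))$.

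## 3. Lower Bounds on Competitive Ratio

Both of our lower bounds come from a gap in the lengths of the listed paths.

**Lemma 8.** *Consider a template with offline competitive ratio $\rho$. Let $\emptyset\ne Y\subseteq X_h$, $u\ge0$ and $\tau>0$. Suppose that for each $p\in Y$, with probability at least $\delta$, every path $P$ in the list of $p$ has $|P|\le u$ or $|P|\ge\tau h$. Then, for a constant $c_0>0$,*

$$\rho\ge c_0\,\delta^{\alpha+1}\min\Big\{\tau,\ \big(M_h(Y)/M_u(Y)\big)^\beta\Big\},$$

*where the quotient is infinite if $M_u(Y)=0$.*

*Proof.* Let $M=M_h(Y)$ and $N=\lceil h^{1/\beta}M\rceil$. By Lemma 5(2), $N\le2h^{1/\beta}M$, and some unit $h$-flow on $Y$ has cost $M^{-\beta}$. Sample $N$ paths independently from this flow. By Lemma 6, their expected cost is $O(N^\alpha M^{-\beta}+Nh)=O(Nh)$. Hence there are $N$ unit requests on $Y$ with $\mathrm{OPT}=O(Nh)$.

In expectation, at least $\delta N$ of these requests draw a list with the stated gap. So with probability at least $\delta/2$, at least $\delta N/2$ of them do. Any selection then falls into one of two cases.

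1. At least $\delta N/4$ requests use paths with at least $\tau h$ edges. Loads are integers, so the cost is at least $\sum_el_e\ge(\delta/4)Nh\tau$.
2. At least $\delta N/4$ requests use $u$-paths. By Lemma 5(1), the cost is at least $(\delta N/4)^\alpha M_u(Y)^{-\beta}\ge(\delta/4)^\alpha Nh\,(M/M_u(Y))^\beta$.

Dividing the expected cost by $\mathrm{OPT}$ proves the lemma. □

**Theorem 9.** $\Lambda_k(G)=O\big(L^{2\alpha+2}\rho_k(G)\big)$.

*Proof.* Take a $k$-choice template with offline ratio $\rho$, and set $\tau=2\rho/(c_0\delta_0^{\alpha+1})$. Draw a list for $p$. For each scale $h\ge\mathrm{dist}(p)$, let $\varphi_p(h)$ be the rounded length of the longest listed path with fewer than $\tau h$ edges, or 0 if there is none. Let $\phi_p$ be the outcome given by Lemma 7.

Suppose that $\phi_p(h)=u$ for all $p$ in a non-empty set $Y\subseteq X_h$. Lemma 8 applies with $\delta=\delta_0$ and gives

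$$\min\big\{\tau,(M_h(Y)/M_u(Y))^\beta\big\}\le\tau/2 .$$

Therefore $u\ne0$ and $M_h(Y)\le\tau^{1/\beta}M_u(Y)$. The values of $\phi_p$ are rounded lengths of paths from a single list, and $\phi_p(h)\le2\tau h$. So the functions $\phi_p$ form a $(k,2\tau)$-plan. □

For Theorem 3, we build a network in which the same pair needs $k+1$ very different path lengths, depending on which other pairs are active. The hard network of [23] is one edge in parallel with many long paths. We place such gadgets on the edges of a tree in $k$ stages. The next lemma fixes their order.

**Lemma 10.** *Let $r=r(k)$. There are integers $a_j\ge0$ and $c_j$, for $1\le j\le k$, with the following properties, where $I_j$ is the interval with endpoints $0$ and $c_j$.*

1. *$a_j+|c_j|\le r+\alpha(k-j)$.*
2. *If $i<j$, then either $a_i<a_j$, or $a_i=a_j$ and $c_j\notin I_i$.*

*Proof.* Start a list with the entry $(r,0)$. For $s=1,\dots,r$, first append $(r-s,c)$ for $c=s+\lfloor\alpha K_{s-1}\rfloor,\dots,2,1$. The list now has $K_s'$ entries. Then append $(r-s,-c)$ for $c=s+\lfloor\alpha K_s'\rfloor,\dots,1,0$. The list now has $K_s$ entries.

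An entry $(a,c)$ with $i$ predecessors satisfies $a+|c|\le r+\alpha i$. Keep the first $k$ entries and reverse their order. This gives property 1. In the new order, $a$ is non-decreasing, and for fixed $a$ the values of $c$ form a final segment of a sequence $0,-1,-2,\dots,1,2,\dots$. This gives property 2. □

**The network.** Let $b$ be an integer with $b^\beta\ge2$. Put $h_j=\lceil b^{\beta j}\rceil$ for $0\le j\le k$. These numbers increase strictly, and $h_j\le2b^{\beta j}$.

Take two complete $b$-ary trees of depth $R=r+\lfloor\alpha k\rfloor$, a left one and a right one, and join their roots by an edge. This edge has *position* 0. The edge from a node of depth $c$ to its parent has position $-c$ in the left tree and $c$ in the right tree. There are $b^{|c|}$ edges at position $c$. Let $X$ be the set of pairs consisting of a left leaf and a right leaf. The tree path of each such pair has $d=2R+1=O(k)$ edges, one at each position.

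Define $\kappa_j(c)=a_j+1-\mathrm{dist}(c,I_j)$. In stage $j=1,\dots,k$, consider each tree edge whose position $c$ has $\kappa_j(c)\ge1$. Join its endpoints by $b^{\kappa_j(c)+j}$ new, internally disjoint paths with $h_j$ edges each. We call these paths *detours*.

Since $|c|+\kappa_j(c)\le a_j+|c_j|+1$, Lemma 10(1) shows that stage $j$ adds at most

$$b^{a_j+|c_j|+1+j}\,h_j\le2b^{\alpha k+r+1}$$

edges at each position. The whole network therefore has $O(k^2b^{\alpha k+r+1})$ edges. A path between two leaves follows their tree path, using for each tree edge either the edge itself or one of its detours.

**Lemma 11.** *Let $e$ be a tree edge at position $c_j$, and let $X(e)\subseteq X$ consist of the pairs whose tree path contains $e$. If $Y\subseteq X(e)$ and $|Y|\ge\delta|X(e)|$, then*

$$M_{h_j-1}(Y)\le k\,b^{a_j},\qquad M_{dh_j}(Y)\ge\delta\,(2d)^{-1/\beta}\,b^{a_j+1}.$$

*Proof.* A path for $Y$ with fewer than $h_j$ edges uses $e$ or a detour of $e$ from a stage $i<j$. Give $e$ length 1, and give each edge of such a stage-$i$ detour length $1/h_i$. This function is admissible. Lemma 10(2) gives $\kappa_i(c_j)\le a_j$, and $h_i^{1-q}\le b^{-i}$. Hence

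$$M_{h_j-1}(Y)\le1+\sum_{1\le i<j}b^{a_j+i}h_i^{1-q}\le k\,b^{a_j}.$$

For the second bound, spread $b^{a_j+1}$ units of traffic evenly over $X(e)$ and route them in the tree. Beyond either end of $I_j$, the traffic splits evenly $b$ ways at each step. So an edge at position $c$ carries at most $b^{\kappa_j(c)}$.

If $\kappa_j(c)\le0$, this edge has price at most 1. Otherwise, spread its traffic evenly over its stage-$j$ detours. Each detour then has load at most $b^{-j}$ and price at most $h_jb^{-\beta j}\le2$. We obtain a $dh_j$-flow whose paths have price at most $2d$. At least $\delta b^{a_j+1}$ of its traffic lies on $Y$, so Lemma 5(3) gives the bound. □

*Proof of Theorem 3.* Fix a $k$-choice template for this network, with offline ratio $\rho$. Put $\delta=1/(k+1)$ and $h_{k+1}=\infty$. The path lengths in any list miss one of the $k+1$ ranges $[h_j,h_{j+1})$, $0\le j\le k$. So for each $p\in X$, some range $j(p)$ is missed with probability at least $\delta$.

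If $j(p)=0$ for some $p$, a single unit request on $p$ shows that $\rho\ge\delta b^\beta/d$.

Otherwise, at least a $\delta$ fraction of $X$ shares one value $j\ge1$. The sets $X(e)$, for $e$ at position $c_j$, partition $X$. Hence for one such $e$, the set $Y=\{p\in X(e):j(p)=j\}$ has $|Y|\ge\delta|X(e)|$. Apply Lemma 8 with $h=dh_j$, $u=h_j-1$ and $\tau=b^\beta/(2d)$, noting that $\tau h\le h_{j+1}$. By Lemma 11,

$$\rho\ge c_0\,\delta^{\alpha+1}\,\frac{(\delta b/k)^\beta}{2d}.$$

In both cases $\rho=\Omega(k^{-3\alpha}b^\beta)$.

Given $m$, take $b=\lfloor(m/(Ck^2))^{1/(\alpha k+r+1)}\rfloor$ for a large constant $C$, and add pendant edges until there are $m$ edges. We have $(Ck^2)^{1/(\alpha k)}=O(1)$, so the stated bound follows. If this $b$ has $b^\beta<2$, the bound is already implied by $\rho_k\ge1$. □

## 4. Algorithm Description

We use the following theorem. The *congestion* of a flow is the largest ratio of load to capacity.

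**Lemma 12** ([10, Theorem 3.1]). *Consider an undirected graph on $N$ nodes with capacities between $1/\mathrm{poly}(N)$ and $\mathrm{poly}(N)$, and let $h\ge1$. For some $\Gamma=\log^{O(1)}N$, each pair at distance at most $h$ has a distribution over $\Gamma h$-paths, samplable in polynomial time, with the following property. Any traffic that can be routed fractionally on $h$-paths within the capacities has congestion at most $\Gamma$ when split according to these distributions.*

We transfer it to power cost through the standard representation of a convex cost by parallel edges [1]. The transfer also gives a polyhedral estimate of the density, which is what makes plans computable.

**Lemma 13.** *There is a power of two $S=\log^{O(1)}m$ with the following property. For each scale $h$ we can compute, in randomized polynomial time and with high probability, a distribution $\Pi_h(p)$ over $Sh$-paths for every $p\in X_h$, and a non-negative rational matrix $A_h$. For a traffic vector $x$ on $X_h$, let $\gamma_h(x)=\|A_hx\|_\infty$, and let $\Pi_hx$ be the load when $x$ is split according to $\Pi_h$. Then*

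$$\|\Pi_hx\|_\alpha^\alpha\le S\,\gamma_h(x)^\beta\,|x|,\tag{2}$$

$$S^{-1/\beta}\sigma_{Sh}(x)\le\gamma_h(x)\le\sigma_h(x).\tag{3}$$

*Proof.* Form a graph $G_h$ by replacing each edge of $G$ with internally disjoint paths, called *lanes*, of $j=1,2,4,\dots,h$ edges. The edges of lane $j$ have capacity $(j/h)^{1/\beta}$, rounded up to a power of two. Apply Lemma 12 to $G_h$ with hop bound $3h$, and write $\mathrm{cong}(x)$ for the resulting congestion of $x$. This function is homogeneous and subadditive.

*Step 1: if $x$ is routed in $G$ by an $h$-flow with prices at most 1, then $\mathrm{cong}(x)\le\Gamma$.*

Move the load $l_e\le1$ of each edge to its shortest lane with $j\ge hl_e^\beta$. This lane has enough capacity, and $j\le1+2hl_e^\beta$. Each path of the flow becomes a $3h$-path in $G_h$, so Lemma 12 applies.

*Step 2: $\mathrm{cong}(x)=O(\Gamma\log m)\,\sigma_h(x)$.*

By scaling, assume $\sigma_h(x)\le1$. Take an $h$-flow for $x$ of minimum cost $\mathcal C$, with load $l$. Each pair $p$ uses only $h$-paths of minimum price $\theta_p$. For $t>0$, the function $l^\beta/t$ is $h$-admissible for $Y_t=\{p:\theta_p\ge t\}$. Therefore $x(Y_t)\le M_h(Y_t)\le\mathcal C/t^q$. With $T=(2\beta)^\beta$,

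$$\mathcal C=\sum_px_p\theta_p=\int_0^\infty x(Y_t)\,dt\le T|x|+\beta T^{-1/\beta}\mathcal C=T|x|+\mathcal C/2 .$$

So $\mathcal C\le2T|x|$, and the pairs with $\theta_p\le4T$ carry at least half of $|x|$. By Step 1 and scaling, their traffic has congestion at most $(4T)^{1/\beta}\Gamma$.

Remove these pairs and repeat. Initially $|x|\le m$, so after $O(\log m)$ rounds at most $h^{-1/\beta}$ traffic remains. Any $h$-flow for this remainder has prices at most 1, and Step 1 applies once more.

*Step 3: an explicit matrix.*

Replace each distribution by the uniform distribution on polynomially many independent samples from it. By Hoeffding's inequality, with high probability, the probability that a given pair uses a given edge changes by at most $h^{-1/\beta}/m$, for all pairs and edges. The congestion of any $x$ then grows by at most $|x|/m\le\sigma_h(x)$.

So the new distributions satisfy $\mathrm{cong}(x)\le\Gamma'\sigma_h(x)$ for an integer $\Gamma'=O(\Gamma\log m)$. Define $\gamma_h=\mathrm{cong}/\Gamma'$. Its matrix $A_h$ has one row for each edge of $G_h$, and the right inequality of (3) holds. Let $\Pi_h$ be the projection of the new distributions to $G$.

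*Step 4: the cost.*

Let $l_{e,j}\le2\,\mathrm{cong}(x)(j/h)^{1/\beta}$ be the load that $x$ puts on lane $j$ of $e$. All paths used in $G_h$ have at most $3\Gamma h$ edges, so $\sum_{e,j}j\,l_{e,j}\le3\Gamma h|x|$. Hence

$$\|\Pi_hx\|_\alpha^\alpha\le L^\beta\sum_{e,j}l_{e,j}^\alpha\le\big(2L\,\mathrm{cong}(x)\big)^\beta\sum_{e,j}\frac jh\,l_{e,j}\le3\Gamma(2L\Gamma')^\beta\,\gamma_h(x)^\beta|x| .$$

Choosing $S\ge3\Gamma(2L\Gamma')^\beta$ gives (2) and the bound on path lengths.

Finally, apply (2) and Lemma 5(1) to the restriction of $x$ to a set $Y$. This gives $x(Y)^\alpha\le M_{Sh}(Y)^\beta\,S\gamma_h(x)^\beta\,x(Y)$, which is the left inequality of (3). □

For $\rho\ge1$, define a linear program $\mathrm{LP}(\rho)$ with variables $z(p,h,u)$, where $h,u$ are scales and $p\in X_h$. It has two kinds of constraints.

- For each $p$, the array $z(p,\cdot,\cdot)$ is a convex combination of the indicator arrays $\mathbf 1[\phi_p(h)=u]$ of $(k,\rho)$-rules.
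- For all scales $h,u$ and all traffic vectors $x$ on $X_h$ with $\gamma_h(x)\le1$,

$$\gamma_u\Big(\big(z(p,h,u)\,x_p\big)_p\Big)\le\lceil\rho^{1/\beta}\rceil.\tag{4}$$

The first constraint forces $z(p,h,u)=0$ for $p\notin X_u$, so (4) is well defined. List-Routing has two phases.

1. **Precomputation Phase.** Compute $\Pi_h$ and $A_h$ for all scales. Find the least $\rho^*\in\{1,2,4,\dots\}$ for which $\mathrm{LP}(\rho^*)$ has a solution $z$. For each pair $p$, choose a $(k,\rho^*)$-rule $\phi_p$ with $z(p,h,\phi_p(h))\ge\delta_0$ for all $h$.
2. **Selection Phase.** A request on $p$ draws one path from $\Pi_u(p)$ for each of the at most $k$ values $u$ of $\phi_p$. It takes the drawn path that increases the cost least.

**Lemma 14.** *The Precomputation Phase runs in polynomial time, and $\rho^*\le2S\Lambda_k(G)$. For the chosen rules, every traffic vector $x$ supported on $X_{h,u}$ satisfies*

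$$\gamma_u(x)\le2\delta_0^{-1}(\rho^*)^{1/\beta}\,\sigma_h(x).\tag{5}$$

*Proof.* Let $\Lambda=\Lambda_k(G)$, and take a $(k,\Lambda)$-plan $(\psi_p)$. The functions $\psi_p'(h)=\psi_p(\min\{Sh,H\})$ are $(k,S\Lambda)$-rules. Given $x$ on $X_h$, let $x'$ be its restriction to the pairs with $\psi_p'(h)=u$. By (3), (1) and (3) again,

$$\gamma_u(x')\le\sigma_u(x')\le\Lambda^{1/\beta}\sigma_{Sh}(x')\le(S\Lambda)^{1/\beta}\gamma_h(x).$$

So $\mathrm{LP}(\rho)$ is feasible for all $\rho\ge S\Lambda$, which bounds $\rho^*$.

To separate (4), fix $h$, $u$ and a row of $A_u$. It remains to maximize a linear function over the explicit polytope $\{x\ge0:A_hx\le\mathbf 1\}$. To optimize a linear function over the rules of a pair, enumerate the at most $2^L\le4n$ possible sets of values, and choose the best allowed value separately for each $h$. By the equivalence of optimization and separation [11], $\mathrm{LP}(\rho)$ is solvable in polynomial time.

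The required rules $\phi_p$ exist by Lemma 7, and the same enumeration finds them. On $X_{h,u}$ we have $z(p,h,u)\ge\delta_0$. Thus (4) gives $\delta_0\gamma_u(x)\le2(\rho^*)^{1/\beta}\gamma_h(x)$, and (3) gives (5). □

## 5. Online Path Selection

Greedy selection loses only a constant factor against offline selection. This is known [4, 7, 18], and we include the short proof.

**Lemma 15.** *For any lists and any arrival order, greedy selection costs at most $(2^{1/\alpha}-1)^{-\alpha}$ times as much as any other selection.*

*Proof.* Let $l$ be the final greedy load. Let another selection use paths $P_i$, with load $o$. By the greedy choice and convexity, request $i$ raises the greedy cost by at most $\sum_{e\in P_i}\big((l_e+d_i)^\alpha-l_e^\alpha\big)$. The function $y\mapsto(l_e+y)^\alpha-l_e^\alpha$ is superadditive. Summing over $i$ therefore gives $\|l\|_\alpha^\alpha\le\|l+o\|_\alpha^\alpha-\|l\|_\alpha^\alpha$. Hence $2^{1/\alpha}\|l\|_\alpha\le\|l\|_\alpha+\|o\|_\alpha$. □

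**Theorem 16.** *List-Routing has competitive ratio $\tilde O(\rho^*)$.*

*Proof.* Fix the requests and an optimal routing with paths $P_i$ and load $o$. Let $h_i$ be $|P_i|$ rounded to a scale, and let $u_i=\phi_{p_i}(h_i)$. By Lemma 15, it suffices to analyze the selection in which request $i$ takes the path that it drew from $\Pi_{u_i}(p_i)$. These paths are independent, so we bound the two terms of Lemma 6.

The path of request $i$ has at most $Su_i\le2S\rho^*|P_i|$ edges. By superadditivity, $\sum_id_i^\alpha|P_i|\le\mathrm{OPT}$. So the second term is at most $2S\rho^*\,\mathrm{OPT}$.

For the first term, let $\theta_i=\sum_{e\in P_i}o_e^\beta$, so that $\sum_id_i\theta_i=\mathrm{OPT}$. Put $\theta=(\mathrm{OPT}/m)^{1/q}$, and let $j_i$ be the least integer $j\ge0$ with $\theta_i\le2^j\theta$. Since $\theta_i\le n\,\mathrm{OPT}^{1/q}\le nm\theta$, we have $j_i=O(\log m)$. Group the requests by the triple $(h_i,u_i,j_i)$. There are $J=O(\log^3m)$ groups.

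Let $x$ be the traffic vector of the group $(h,u,j)$. Lemma 5(3) gives $\sigma_h(x)\le(2^j\theta)^{1/\beta}$. By (2) and (5),

$$\|\Pi_ux\|_\alpha^\alpha\le S(2/\delta_0)^\beta\rho^*\cdot2^j\theta|x| .$$

If $j\ge1$, then $2^j\theta|x|\le2\sum_id_i\theta_i=2\,\mathrm{OPT}$. If $j=0$, Lemma 5(4) gives $\theta|x|\le m\theta^q=\mathrm{OPT}$. By the triangle inequality over the groups,

$$\|\mathbb El\|_\alpha^\alpha\le2J^\alpha S(2/\delta_0)^\beta\rho^*\,\mathrm{OPT}.\qquad\square$$

*Proof of Theorem 1.* Let $\rho_{\rm alg}$ be the competitive ratio of List-Routing. By the definition of $\rho_k$, Theorem 16, Lemma 14 and Theorem 9,

$$\rho_k(G)\le\rho_{\rm alg}\le\tilde O(\rho^*)\le\tilde O(\Lambda_k(G))\le\tilde O(\rho_k(G)).\tag{6}$$

So all four quantities agree up to polylogarithmic factors. □

## 6. Constructing Plans

By (6), to bound the ratio of List-Routing we need only show that a good plan exists. Geometrically spaced hop bounds and Lemma 5(4) would give the exponent $\beta/(\alpha k+1)$, which for $k=1$ is the exponent of [23]. The improvement for $k\ge2$ comes from a structural fact: the pairs that gain much from long paths have, all together, a small modulus for short paths.

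The proof adapts the exponential-distance potential used for hop-constrained expander decompositions [15].

**Lemma 17.** *Let $A=40\ln(20n)$ and $Q=10A^q\ln n$. For all $h\ge1$ and $b\ge1$, there is a set $Z$ of pairs such that*

$$M_h(Z)\le\frac m{b\,h^q},\qquad\text{and}\qquad M_\infty(Y)\le Qb\,M_{Qh}(Y)\ \text{ whenever }Y\cap Z=\emptyset .$$

*Proof.* We maintain a function $\omega$, initially 0, and edge lengths $\lambda_e=(h^{-q}+\omega_e^q)^{1/q}$. Let $D$ denote distance under $\lambda$. Call a pair *close* if its distance is at most 2.

While some set $Y$ of close pairs has $M_\infty(Y)>Qb\,M_{Qh}(Y)$, perform the following step. Take $\eta$ attaining $M_{Qh}(Y)$, and add $(A\eta_e)^q$ to each $\omega_e^q$. This raises $\|\omega\|_q^q$ by $\Delta=A^qM_{Qh}(Y)$, where

$$M_\infty(Y)>10\,b\,\Delta\ln n.\tag{7}$$

Use primes for quantities after the step. Every pair of $Y$ has $D'$-distance at least $A$. Indeed, its $Qh$-paths have $\eta$-length at least 1, and its other paths have $\lambda'$-length more than $Q\ge A$. These pairs are never close again, so the process ends.

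Let $Z$ consist of the pairs that are not close at the end. The second assertion holds by the stopping condition. Since $\lambda_e\le1/h+\omega_e$, the final $\omega$ is $h$-admissible for $Z$. It remains to bound the sum of the increments $\Delta$. Define

$$W(v)=\sum_{w\in V}\exp\big(-D(v,w)/20\big),\qquad\Phi=\sum_{e=vw}\lambda_e^q\big(\ln W(v)+\ln W(w)\big).$$

We have $1\le W\le n$. So $\Phi\ge0$ always, and initially $\Phi\le2mh^{-q}\ln n$.

Consider one step, and let $f=\ln W-\ln W'\ge0$. Fix $\{s,t\}\in Y$. Each node $w$ is at $D'$-distance at least $A/2$ from one of $s$ and $t$, and its term in that node's sum $W'$ is at most $1/(20n)$. Since $D\le D'$ and $D(s,t)\le2$, its term in the other sum is at most $\exp(1/10)$ times its term in either $W(s)$ or $W(t)$. Therefore

$$W'(s)+W'(t)\le\exp(1/10)\min\{W(s),W(t)\}+\tfrac1{20}\le\tfrac65\min\{W(s),W(t)\}.$$

So one endpoint, say $s$, has $f(s)\ge\ln(5/3)>1/2$. Both $\ln W$ and $\ln W'$ are $\frac1{20}$-Lipschitz with respect to $D'$. Hence $f(v)\ge2/5$ whenever $D'(s,v)\le1$.

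Mark each edge that has an endpoint with $f\ge2/5$. On any path from $s$ to $t$, the shortest initial segment of $\lambda'$-length at least 1 consists of marked edges. Thus $\lambda'$, restricted to the marked edges, is admissible for all paths joining pairs of $Y$. It follows that

$$\sum_{e=vw}(\lambda_e')^q\big(f(v)+f(w)\big)\ge\tfrac25M_\infty(Y).$$

Changing first the weights and then $W$, and using (7), we obtain

$$\Phi'-\Phi\le2\Delta\ln n-\tfrac25M_\infty(Y)\le-2b\,\Delta\ln n .$$

Summing over all steps gives $\|\omega\|_q^q=\sum\Delta\le m/(bh^q)$. □

*Proof of Theorem 2.* Let $\tau$ be the least power of two with $\tau\ge m^{\beta/(\alpha k+2)}$, and put $b=\tau^{1/\beta}$. Then $m\le b^{\alpha k+2}$ and $\tau^q=b^\alpha$.

Fix a scale $d$, and consider the pairs whose distance rounds to $d$. Put $h_j=\tau^jd$, and let $Z$ be the set given by Lemma 17 for $h_k$ and $b$. For every non-empty set $Y$ of the pairs under consideration, Lemma 5(2) gives

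$$\frac m{b\,h_k^q}\le b\,d^{-q}\le b\,M_d(Y).\tag{8}$$

We divide these pairs into two classes. For each class and each scale $h\ge d$, we define a number $\bar u$ with $d\le\bar u\le Q\tau h$. We then check that $M_h(Y)\le Qb\,M_{\bar u}(Y)$ for every non-empty subset $Y$ of the class.

*Pairs outside $Z$.*

- If $h\le h_{k-1}$, let $\bar u$ be the least of $h_1,\dots,h_{k-1}$ that is at least $h$. The inequality holds by monotonicity.
- If $h>h_{k-1}$, let $\bar u=Qh_k$. The inequality holds by Lemma 17.

*Pairs in $Z$.*

- If $h\le h_k$, let $\bar u=d$. By Lemma 17 and (8), $M_h(Y)\le M_{h_k}(Z)\le b\,M_d(Y)$.
- If $h>h_k$, let $\bar u=h_{k+1}$. Since $\bar u^q=b^\alpha h_k^q\ge b\,h_k^q$, Lemma 5(4) and (8) give $M_h(Y)\le(1+b)M_{\bar u}(Y)$.

The first class uses at most $k$ values, and the second uses at most $2\le k$. Let $\phi_p(h)$ be $\bar u$ rounded to a scale. Rounding does not decrease the modulus, and each $\phi_p$ is a $(k,2Q\tau)$-rule.

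Over all $d$ there are at most $2L$ classes. By subadditivity, $M_h(Y)\le2LQb\,M_u(Y)$ for every $Y\subseteq X_{h,u}$. Hence

$$\Lambda_k(G)\le\max\{2Q,(2LQ)^\beta\}\,\tau=\tilde O\big(m^{\beta/(\alpha k+2)}\big),$$

and (6) completes the proof. □

Corollary 4 follows from Theorems 2 and 3. For $2\le k\le K_1$ we have $r(k)=1$, so the exponents agree. For $k\ge\log m/\log\log m$, the upper bound is polylogarithmic. For $k=o(\log m/\log\log m)$, the lower bound exceeds every fixed power of $\log m$.

## 7. Application to Well-Connected Networks

Consider the traffic that sends $\deg(v)\deg(w)/(2m)$ from each node $v$ to each node $w$. The *flow number* $F$ of Kolman and Scheideler [17], rounded up, is the least integer such that this traffic has a fractional routing on $F$-paths with all loads at most $F$. The next proof is a modulus version of their shortening lemma.

**Theorem 18.** *For every $k\ge1$, List-Routing has competitive ratio $\tilde O(F^{1/k})$.*

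*Proof.* We first show that $M_\infty(Y)\le3^qM_{4F}(Y)$ for every $Y$. Let $\omega$ be $4F$-admissible for $Y$. Let $g(v)$ be the average $\omega$-length of the paths that carry the $\deg(v)$ units sent by $v$ in the routing above. The distribution of destinations is the same for all $v$. So any two nodes $v,w$ are joined by a walk with at most $2F$ edges and $\omega$-length at most $g(v)+g(w)$. Convexity and the load bound give

$$\sum_v\deg(v)\,g(v)^q\le F^{q-1}\cdot F\,\|\omega\|_q^q .$$

For $e=vw$, put $\omega_e'=\omega_e+(g(v)+g(w))/F$. Then $\|\omega'\|_q\le3\|\omega\|_q$.

Let $P$ join a pair of $Y$ and have more than $4F$ edges. Choose $v$ among its first $F$ nodes and $w$ among its last $F$ nodes, each minimizing $g$. Replacing the part between them by the walk above leaves at most $4F$ edges. Hence $1\le\omega(P)+g(v)+g(w)\le\omega'(P)$. So $\omega'$ is admissible for all paths, which proves the claim.

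Now put $\tau=(4F)^{1/k}$. Let $\phi_p(h)$ be the least of $\tau,\tau^2,\dots,\tau^k$ that is at least $h$, or $4F$ if there is none, rounded to a scale. The diameter is at most $F$, so these are valid rules. By the claim they form a $(k,O(\tau))$-plan, and (6) applies. □

For maximum degree $\vartheta$ and edge expansion $\varepsilon$, one has $F=O(\vartheta\varepsilon^{-1}\log n)$ [17]. With $k=1$ we obtain an oblivious ratio of $\tilde O(\vartheta/\varepsilon)$. Up to logarithmic factors, the bound of [23] is $(\vartheta/\varepsilon)^{2\alpha}$.

Shi et al. end by asking how their algorithm performs on the data-center networks BCube [12] and DCell [13]. We do not analyze their algorithm, but we can show that these networks admit good oblivious integral routing.

**Corollary 19.** *With $k=1$, List-Routing has a polylogarithmic competitive ratio on BCube and DCell.*

*Proof.* BCube is edge-transitive and has diameter $O(\log m)$. Splitting the traffic of each pair evenly over its shortest paths loads all edges equally. The total traffic is $2m$, so $F=O(\log m)$.

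In a level-$j$ DCell with $N$ servers, $2^j=O(\log N)$, and each server has degree $j+1$ and is attached to one switch. The routing of [13] carries one unit between every two servers on paths of $O(2^j)$ edges, with loads $O(2^jN)$. Let each switch pass its traffic evenly to its servers. Each server then sends $(j+2)/N$ to each server, so $F=O((j+1)2^j)$. Apply Theorem 18. □

## 8. Conclusion

For integral routing with a known power cost on an undirected network, the best competitive ratio with $k$ oblivious candidates equals $\Lambda_k(G)$ up to polylogarithmic factors. A polynomial-time precomputation and greedy selection attain it. In the worst case, two candidates take the square root of the oblivious ratio, and $\Theta(\log m/\log\log m)$ candidates make the ratio polylogarithmic.

Two questions remain. For $k>K_1$, the denominator of the optimal exponent lies between $\alpha k+2$ and $\alpha k+O(\log k)$, and we do not know whether the additive term is bounded. Also, our templates depend on $\alpha$, whereas the algorithm of [23] needs only an upper bound on it. The trade-off for $k\ge2$ with an unknown exponent is open.
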